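# WHEN SEPARATE SHRINKING PROJECTIONS CAN SOLVE SPLIT EQUALITY EQUILIBRIUM AND FIXED POINT PROBLEMS IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study split equality generalised mixed equilibrium and fixed point problems, with coupling $Ax=By$ and two countable families of closed quasi-$\phi$-nonexpansive mappings, in uniformly convex and smooth Banach spaces. We ask when they can be solved by projecting two fixed initial points onto two separate decreasing sequences of convex sets. The sets may be chosen by any rule that evaluates the data finitely often per step. Suppose that the ranges of $A$ and $B$ meet nontrivially. We prove that one rule can solve all consistent problems if and only if the coupling is a multiple of an isometry matching the initial points. For consistent problems whose solution set is a product, the exact condition is that the coupling be an isomorphism between closed subspaces. For bounded products, it is that the coupling be Fredholm, and if the bound is given in advance, no condition is needed. A single algorithm converges strongly in all the positive cases. In the remaining cases, every randomised rule has worst-case success probability zero. We apply the results to split feasibility, convex minimisation, variational inclusions and restarted methods.

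**Keywords.** Split equality problem, shrinking projection method, equilibrium problems, fixed point problems, Fredholm operators, oracle lower bounds.

## 1. Introduction

Throughout, $E_1$ and $E_2$ are uniformly convex and smooth real Banach spaces, $E_3$ is a real Banach space, and $A:E_1\to E_3$, $B:E_2\to E_3$ are bounded linear operators. We write $F(T)$ for the fixed point set of a mapping $T$. Given a Banach space $E$, a bifunction $f:E\times E\to\mathbb R$, a mapping $P:E\to E^*$ and a convex function $\varphi:E\to\mathbb R$, the *Generalised Mixed Equilibrium Problem* asks for $\hat x\in E$ with

$$f(\hat x,y)+\langle y-\hat x,P\hat x\rangle+\varphi(y)-\varphi(\hat x)\ge0\quad\text{for all }y\in E.\tag{1.1}$$

Its solution set is $GMEP(f,P,\varphi)$. The case $P=0$, $\varphi=0$ is the equilibrium problem of Blum and Oettli [3].

Given such data on $E_1$ and $E_2$, and mappings $T_i:E_1\to E_1$, $S_i:E_2\to E_2$, put

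$$F_1=GMEP(f_1,P_1,\varphi_1)\cap\bigcap_{i\ge1}F(T_i),\qquad F_2=GMEP(f_2,P_2,\varphi_2)\cap\bigcap_{i\ge1}F(S_i).$$

The *split equality equilibrium and fixed point problem* is to find a point of

$$\Omega=\{(x,y)\in F_1\times F_2:Ax=By\}.\tag{1.2}$$

It contains the split equality problem of Moudafi [15] and the split feasibility problem of Censor and Elfving [5].

Ma *et al.* [13] proved weak convergence for a problem of this type, and strong convergence under semi-compactness. A standard way to avoid compactness is to project a fixed initial point onto outer approximations of the solution set, as in Haugazeau [9] and in the shrinking projection method of Takahashi *et al.* [18]. For coupled problems, Alotaibi *et al.* [2] and Combettes and Nguyen [8] carry this out with one projection in a product space.

Mewomo, Alakoya, Taiwo and Gibali [14], extending work of Chidume *et al.* [7], proposed instead one shrinking projection for each variable. With $\Pi$ denoting the generalised projection, their iterates have the form

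$$\begin{aligned}x_n&=\Pi_{C_n}x_1,&E_1&=C_1\supset C_2\supset\cdots,\\ y_n&=\Pi_{Q_n}y_1,&E_2&=Q_1\supset Q_2\supset\cdots.\end{aligned}\tag{1.3}$$

Their Theorem 3.1 asserts strong convergence for arbitrary $A$ and $B$ when $\Omega$ is a nonempty bounded product $\Omega_1\times\Omega_2$. However, Step 2 of its proof passes from an inequality for a sum of two terms to an inequality for each term. Example 5.1 below shows that the stated conclusion can fail. This leaves open whether the fault lies in the particular sets or in the form (1.3) itself.

**Questions:**

1. For which $A$ and $B$ does *some* choice of $C_n$ and $Q_n$ make (1.3) converge to a solution?
2. What is gained by assuming that $\Omega$ is a product, and what by assuming that it is bounded?

We answer both questions for closed quasi-$\phi$-nonexpansive mappings. Let $\pi_1,\pi_2$ be the coordinate projections of $E_1\times E_2$, and put

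$$W=A(E_1)\cap B(E_2),\qquad N=\{(x,y):Ax=By\},\qquad N_0=\ker A\times\ker B.$$

The map $(x,y)\mapsto Ax$ sends $N$ onto $W$ and has kernel $N_0$. If $W=\{0\}$, then (1.2) consists of two independent problems.

**Definition 1.1.** The coupling $N$ is called

1. *Fredholm* if $\dim N_0<\infty$ and the subspaces $\pi_1N$ and $\pi_2N$ are closed;
2. an *isomorphism* if it is Fredholm and $N_0=\{0\}$;
3. an *anchored similarity*, for the initial points $x_1,y_1$, if there is $\kappa>0$ such that
$$\|y\|=\kappa\|x\|\quad\text{and}\quad\langle y,Jy_1\rangle=\kappa^2\langle x,Jx_1\rangle\quad\text{for all }(x,y)\in N,$$
where $J$ is the normalised duality map of the relevant space.

Condition 3 implies 2, and 2 implies 1. We call any rule that chooses the sets in (1.3) from finitely many evaluations of the data per step a *separated method* (Definition 2.5). For $W\ne\{0\}$, our main result, Theorem 3.5, gives the following classification.

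| Class | Assumption on $\Omega\neq\emptyset$ | One separated method solves the class |
|---|---|---|
| $\mathcal C_1$ | none | iff $N$ is an anchored similarity |
| $\mathcal C_2$ | a product | iff $N$ is an isomorphism |
| $\mathcal C_3$ | a bounded product | iff $N$ is Fredholm |
| $\mathcal C_4(R)$ | a product of sets bounded in norm by a given $R<\infty$ | always |

One algorithm covers every positive case. In every negative case, no randomised separated method has success probability bounded away from zero. In particular, for a non-Fredholm coupling with $W\neq\{0\}$, no other choice of cuts restores [14, Theorem 3.1].

The closest negative results that we know concern computing a solution to a prescribed accuracy. Kohlenbach showed that fixed points of nonexpansive maps cannot be computed uniformly (see [17, Theorem 1.4]). Neumann [17] determined the degree of that problem, and showed that computing distances to closed sets from below requires local compactness. Randomised impossibility results were proved by Brattka *et al.* [4] for zeros of continuous functions, and by Chen *et al.* [6] for $\ell_\infty$-nonexpansive maps. Our lower bounds borrow the resisting oracle idea of Nemirovsky and Yudin [16] and the finite extension method used in [4]. Here only convergence is required, and a product space method achieves it for every consistent problem. We have found no earlier result relating the possibility of (1.3) to the coupling.

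## 2. Preliminaries

Let $E$ be uniformly convex and smooth. Its duality map $J$ is single-valued, homogeneous, strictly monotone and norm-to-weak\* continuous. Hence

$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$$

is jointly continuous. The function $\phi(\cdot,y)$ is strictly convex, with Gâteaux derivative $2(Jx-Jy)$ at $x$. Its unique minimiser over a nonempty closed convex set $C$ is $\Pi_Cy$. We write

$$\Phi_1(x,y)=\phi(x,x_1),\qquad\Phi_2(x,y)=\phi(y,y_1).$$

A mapping $T:E\to E$ is *closed* if its graph is norm closed. It is *quasi-$\phi$-nonexpansive* if $F(T)\neq\emptyset$ and $\phi(p,Tw)\le\phi(p,w)$ for all $p\in F(T)$ and $w\in E$. These inequalities are affine in $p$, and taking $w=p$ shows that they characterise $F(T)$. Thus $F(T)$ is closed and convex.

**Lemma 2.1** ([11]). *If $\phi(u,w_n)\to0$, then $w_n\to u$.*

**Lemma 2.2** ([10]). *If closed convex sets $D_1\supset D_2\supset\cdots$ in $E$ have nonempty intersection $D$, then $\Pi_{D_n}x\to\Pi_Dx$ in norm for every $x\in E$.*

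**Assumption 2.3.** A *problem* consists of the following data.

- Bifunctions $f_1,f_2$, each satisfying $f(x,x)=0$, $f(x,y)+f(y,x)\le0$ and $\limsup_{t\downarrow0}f(x+t(z-x),y)\le f(x,y)$, with $f(x,\cdot)$ convex and lower semicontinuous.
- Continuous monotone mappings $P_1,P_2$, and real-valued convex lower semicontinuous functions $\varphi_1,\varphi_2$.
- Closed quasi-$\phi$-nonexpansive mappings $T_i,S_i$, $i\ge1$.

**Lemma 2.4** ([19]). *For $(f,P,\varphi)$ as above, $r>0$ and $w\in E$, there is a unique point $u=K_r^fw$ such that*

$$f(u,y)+\langle y-u,Pu\rangle+\varphi(y)-\varphi(u)+\tfrac1r\langle y-u,Ju-Jw\rangle\ge0\quad\text{for all }y\in E.$$

*The mapping $T=K_r^f$ has fixed point set $GMEP(f,P,\varphi)$ and satisfies*

$$\langle Tv-Tw,JTv-JTw\rangle\le\langle Tv-Tw,Jv-Jw\rangle.\tag{2.1}$$

Inequality (2.1) also holds for generalised projections and for resolvents $(J+rM)^{-1}J$ of maximal monotone operators. It implies quasi-$\phi$-nonexpansiveness when $F(T)\ne\emptyset$; see [12]. It also implies closedness. Indeed, if $w_n\to w$ and $Tw_n\to u$, then $\langle u-Tw,Ju-JTw\rangle\le0$, so $u=Tw$.

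We put $T_0=K_1^{f_1}$ and $S_0=K_1^{f_2}$, so that $F_1=\bigcap_{i\ge0}F(T_i)$ and $F_2=\bigcap_{i\ge0}F(S_i)$. In particular, $\Omega$ is closed and convex.

**Definition 2.5.** Fix the spaces, the operators $A,B$ and the points $x_1,y_1$.

1. A *query* consists of a block $j\in\{1,2\}$, a point $w\in E_j$, a number $r>0$ and an index $i\ge1$. Its *answer* consists of $f_j(w,\cdot)$, $P_jw$, $\varphi_j(w)$, $\partial\varphi_j(w)$, $K_r^{f_j}w$, and $T_iw$ or $S_iw$ according to the block.
2. A *separated method* is a rule which selects its next action from its previous actions and the answers received. An action is either a query or the announcement of the next pair of nonempty closed convex sets in (1.3). The rule may depend arbitrarily on the fixed objects and need not be computable.
3. A run *succeeds* if it announces infinitely many pairs and $(x_n,y_n)$ converges strongly to a point of $\Omega$. A method *solves* a class if it succeeds on every problem in that class.
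4. A *randomised separated method* is a family of separated methods indexed by a probability space. For each problem, the successive queries, resolvent values and iterates, their order, and the event of success are assumed measurable.

Since the sets decrease, a successful run with limit $z^*$ satisfies

$$\Phi_j(x_n,y_n)\uparrow\Phi_j(z^*),\qquad j=1,2.\tag{2.2}$$

The next two lemmas describe what happens when the conditions of Definition 1.1 fail.

**Lemma 2.6.** *Suppose that $W\ne\{0\}$ and $N$ is not an anchored similarity. Then there are $z=(x,y)\in N$ and $d=(\xi,\eta)\in N\setminus N_0$ such that*

$$\langle\xi,Jx-Jx_1\rangle\,\langle\eta,Jy-Jy_1\rangle<0.\tag{2.3}$$

*Proof.* Suppose not. Since $N\setminus N_0$ is dense in $N$, the product in (2.3) is nonnegative for all $z,d\in N$. Replacing $z$ by $tz$, dividing by $t^2$ and letting $t\to\infty$ gives $\langle\xi,Jx\rangle\langle\eta,Jy\rangle\ge0$.

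Fix $z$ with $x\ne0$ and $y\ne0$. The two factors are nonzero linear functionals of $d\in N$. They are proportional, since otherwise they would map $N$ onto $\mathbb R^2$. Evaluating at $d=z$ identifies the ratio:

$$\frac{\langle\xi,Jx\rangle}{\|x\|^2}=\frac{\langle\eta,Jy\rangle}{\|y\|^2}\qquad(d\in N).$$

These are the derivatives of $\log\|x\|$ and $\log\|y\|$ in the direction $d$. Thus $\|y\|/\|x\|$ is constant on every segment of $N$ on which neither component vanishes.

Choose $z^0=(x^0,y^0)\in N\setminus N_0$ and put $\kappa=\|y^0\|/\|x^0\|>0$. Given $z=(x,y)\in N$, follow the segment from $z^0$ to $z$. If neither component vanishes on it, then $\|y\|=\kappa\|x\|$. Otherwise, by continuity, both vanish at the first point where one does. Then $z$ is a multiple of $z^0$, and again $\|y\|=\kappa\|x\|$.

Finally, take $z=td$ with $0\ne d\in N$. For every real $t$,

$$\big(t\|\xi\|^2-\langle\xi,Jx_1\rangle\big)\big(t\kappa^2\|\xi\|^2-\langle\eta,Jy_1\rangle\big)\ge0.$$

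The two roots must coincide, so $\langle\eta,Jy_1\rangle=\kappa^2\langle\xi,Jx_1\rangle$. Hence $N$ is an anchored similarity, a contradiction. □

**Lemma 2.7.** *Suppose that $W\ne\{0\}$ and $N$ is not an isomorphism. After interchanging the two blocks if necessary, there exist*

- *a closed subspace $M\subset E_1$ on which $A$ is injective, and $(\xi,\eta)\in N$ with $0\ne\xi\in M$;*
- *closed convex cones $V_1\supset V_2\supset\cdots$ in $E_2$ whose intersection $V$ lies in $\ker B$;*
- *points $(a_k,b_k)\in N\cap(M\times V_k)$ with $a_k\to-\xi$.*

*If $N$ is not Fredholm, one can take $V=\{0\}$.*

*Proof.* Choose $(\xi,\eta)\in N\setminus N_0$. If $N$ is Fredholm, we may assume that $\ker B$ contains some $b\ne0$. Then $b$ and $\eta$ are linearly independent, and we take

$$M=\mathbb R\xi,\qquad(a_k,b_k)=(-\xi,\,kb-\eta),\qquad V_k=\{tb-s\eta:0\le s\le t/k\}.$$

Here $V=[0,\infty)b$.

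Now suppose that $N$ is not Fredholm. We first find $M$ and points $(a_k',b_k')\in N\cap(M\times E_2)$ such that

$$a_k'\to0,\qquad\|b_k'\|=1,\qquad b_k'\rightharpoonup0.\tag{2.4}$$

If one kernel, say $\ker B$, is infinite-dimensional, then by reflexivity it contains a normalised weakly null sequence $(b_k')$. Take $a_k'=0$ and $M=\mathbb R\xi$.

Otherwise both kernels are finite-dimensional, and we may assume that $\pi_1N$ is not closed. Let $M$ and $M'$ be closed complements of $\ker A$ and $\ker B$. Adding an element of $\ker A$ to $\xi$, we arrange that $\xi\in M$. Put $N'=N\cap(M\times M')$. Since $\pi_1N=\ker A+\pi_1N'$, the subspace $\pi_1N'$ is not closed, so $\pi_1$ is not bounded below on $N'$. This gives $(a_k',b_k')\in N'$ with $a_k'\to0$ and $\|b_k'\|=1$. Every weak cluster point of $(b_k')$ lies in $M'\cap\ker B=\{0\}$, which proves (2.4).

Choose positive $t_k\to\infty$ with $t_ka_k'\to0$, and put $(a_k,b_k)=t_k(a_k',b_k')-(\xi,\eta)$. The sequence $(b_k/t_k)$ is weakly null and its norms tend to $1$. By the Bessaga–Pełczyński principle [1, Section 1.5], such a sequence has a basic subsequence. Pass to it, and let $V_k$ be the closed linear span of $\{b_l:l\ge k\}$. All basis coefficients of an element of $\bigcap_kV_k$ vanish, so $V=\{0\}$. □

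We now construct the problems used in the lower bounds. Fix a closed affine subspace $M\subset E_1$. A *chain* is a decreasing sequence $\mathbf G=(G_k)_{k\ge1}$ of closed convex subsets of $E_2$ with $G_\infty:=\bigcap_kG_k\ne\emptyset$. Write $\mathbf G'\sim_m\mathbf G$ if the first $m$ terms agree. Put

$$\psi_{\mathbf G}(y)=\sup_{k\ge1}\frac{\operatorname{dist}(y,G_k)}{k\,(1+\operatorname{dist}(0,G_k))}.$$

This function is nonnegative, convex and $1$-Lipschitz, and it vanishes exactly on $G_\infty$. We attach two problems to $\mathbf G$. Both have $f_j=0$, $P_j=0$, $T_i=I$ and $\varphi_1=\operatorname{dist}(\cdot,M)^2$.

- The *minimisation problem* has $S_i=I$ and $\varphi_2=\psi_{\mathbf G}^2$.
- The *projection problem* has $S_i=\Pi_{G_i}$ and $\varphi_2=0$.

Both have solution set $\Omega(\mathbf G)=N\cap(M\times G_\infty)$. In each argument below, one of the two types is fixed.

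The $k$th term in the definition of $\psi_{\mathbf G}(y)$ is at most $(1+\|y\|)/k$. Hence the open set

$$U_m=\{y:\psi_{\mathbf G}(y)>(1+\|y\|)/m\},$$

and the restriction of $\psi_{\mathbf G}$ to it, depend only on $G_1,\dots,G_m$. The sets $U_m$ increase to $E_2\setminus G_\infty$.

Call every query to the first block *$m$-safe*. A query to the second block is *$m$-safe* if $w,K_r^{f_2}w\in U_m$ for a minimisation problem, and if $i\le m$ for a projection problem. For a minimisation problem, $u=K_r^{f_2}w$ is characterised by

$$r^{-1}(Jw-Ju)\in\partial\varphi_2(u).\tag{2.5}$$

Subdifferentials of convex functions are determined locally. Therefore, for both types,

$$\text{an $m$-safe query for $\mathbf G$ has the same answer for every }\mathbf G'\sim_m\mathbf G.\tag{2.6}$$

A query is *safe* if it is $m$-safe for some $m$. Fix a randomised separated method. We call $\mathbf G$ *hidden* if, almost surely, all queries in the run on its problem are safe.

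**Lemma 2.8.** *For projection problems, every chain is hidden. For minimisation problems, an uncountable family of chains has a hidden member provided that its sets $G_\infty$ are pairwise disjoint and it has only countably many initial segments of each length.*

*Proof.* The first assertion is immediate. For the second, we first show that an unsafe query has $w\in G_\infty$. By definition, $w$ or $u=K_r^{f_2}w$ lies in $G_\infty$. If $u$ does, then $0\le\varphi_2(y)\le\|y-u\|^2$ for all $y$. Thus $\partial\varphi_2(u)=\{0\}$, and (2.5) gives $w=u$.

Let $X(\mathbf G,\nu,m)$ be the event that the first $\nu-1$ queries are $m$-safe and the $\nu$th is unsafe. Suppose that $\mathbf G\sim_m\mathbf G'$ are distinct members of the family. On $X(\mathbf G,\nu,m)\cap X(\mathbf G',\nu,m)$, the two runs make the same $\nu$th query, by (2.6). Its point would lie in $G_\infty\cap G_\infty'=\emptyset$, so these events are disjoint.

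Thus, for fixed $\nu$, $m$ and initial segment of length $m$, only countably many members give an event of positive probability. Every member that is not hidden gives such an event for some $\nu,m$. Hence only countably many members are not hidden. □

For $\theta=(\theta_1,\theta_2)\in[0,\infty]^2$, ordered componentwise, put

$$Z(\theta)=\{z:\Phi_1(z)\le\theta_1,\ \Phi_2(z)\le\theta_2\}.$$

**Lemma 2.9.** *Let $\mathcal F$ be a nonempty set of pairs $(\mathbf G,\theta)$ with $\mathbf G$ hidden and $\Omega(\mathbf G)\subset Z(\theta)$. Suppose that for each $(\mathbf G,\theta)\in\mathcal F$ there are $\theta',\theta''\le\theta$ such that*

*(H1) $\Omega(\mathbf G)\cap Z(\theta')\cap Z(\theta'')=\emptyset$;*

*(H2) for each $\bar\theta\in\{\theta',\theta''\}$ and each $m$, there is $(\mathbf G',\bar\theta)\in\mathcal F$ with $\mathbf G'\sim_m\mathbf G$.*

*Then the infimum of the success probabilities over the chains occurring in $\mathcal F$ is zero.*

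*Proof.* Suppose that the infimum is $\delta>0$. Let $e(\mathbf G,\theta)$ be the probability that some iterate of the run on $\mathbf G$ lies outside $Z(\theta)$.

Take $(\mathbf G,\theta)\in\mathcal F$. By (2.2), a successful run stays in $Z(\theta)$. By (2.2) and (H1), it has an iterate outside $Z(\theta')$ or outside $Z(\theta'')$. Both sets are contained in $Z(\theta)$. So for some $\bar\theta\in\{\theta',\theta''\}$,

$$e(\mathbf G,\bar\theta)\ge e(\mathbf G,\theta)+\delta/2.$$

Let $Y_m$ be the event that some iterate outside $Z(\bar\theta)$ is preceded only by $m$-safe queries. Since $\mathbf G$ is hidden, $\mathbb P(Y_m)\uparrow e(\mathbf G,\bar\theta)$. Choose $m$ with $\mathbb P(Y_m)\ge e(\mathbf G,\theta)+\delta/3$, and take $\mathbf G'$ from (H2). By (2.6),

$$e(\mathbf G',\bar\theta)\ge e(\mathbf G,\theta)+\delta/3.$$

Since $(\mathbf G',\bar\theta)\in\mathcal F$, this step can be repeated indefinitely, contradicting $e\le1$. □

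## 3. Main Results

We first give the algorithm, then prove two lower bounds, and finally combine them.

For $R\in(0,\infty]$, put $\mathbb B_R=\{(x,y):\|x\|\le R,\ \|y\|\le R\}$ and $\Omega^R=\Omega\cap\mathbb B_R$. If $\dim N_0<\infty$, let $D$ be a countable dense subset of $N_0$ containing $0$. Otherwise let $D=\{0\}$. Let $(\lambda_n,h_n)$ be a sequence taking every value in $(\mathbb Q\cap(0,1))\times D$ infinitely often.

**Theorem 3.1.** *Let Assumption 2.3 hold, and suppose that a point $z^*=(x^*,y^*)\in\Omega^R$ minimises both $\Phi_1$ and $\Phi_2$ over $\Omega^R$. Assume one of the following:*

*(a) $R<\infty$;*

*(b) $W=\{0\}$;*

*(c) $N$ is an isomorphism;*

*(d) $N$ is Fredholm and $\Omega$ is bounded.*

*Then the sequence $(x_n,y_n)$ generated by the following separated method converges strongly to $z^*$.*

**Algorithm 3.2.** Put $C_1=E_1$, $Q_1=E_2$ and $\Gamma_1=N\cap\mathbb B_R$. For $n\ge1$, set

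$$\begin{aligned}
&w_n=\operatorname*{argmin}_{\Gamma_n}\big(\lambda_n\Phi_1+(1-\lambda_n)\Phi_2\big),\qquad(u_n,v_n)=w_n+h_n,\\
&\Gamma_{n+1}=\{(s,t)\in\Gamma_n:\ \phi(s,T_iu_n)\le\phi(s,u_n),\ \ \phi(t,S_iv_n)\le\phi(t,v_n),\ \ 0\le i\le n\},\\
&C_{n+1}=\overline{\pi_1\Gamma_{n+1}},\qquad Q_{n+1}=\overline{\pi_2\Gamma_{n+1}},\\
&x_{n+1}=\Pi_{C_{n+1}}x_1,\qquad y_{n+1}=\Pi_{Q_{n+1}}y_1.
\end{aligned}$$

*Proof.* The sets $\Gamma_n$ are closed, convex and decreasing, and they contain $\Omega^R$. Hence the algorithm is well defined and $\Gamma:=\bigcap_n\Gamma_n\ne\emptyset$. The argument has four steps, of which the first two use only that $\Gamma\neq\emptyset$.

**Step 1:** *For $\lambda\in(0,1)$, the minimisers of $\Psi_\lambda=\lambda\Phi_1+(1-\lambda)\Phi_2$ over $\Gamma_n$ converge strongly to its unique minimiser $w^\lambda$ over $\Gamma$.*

The norm $(\lambda\|x\|^2+(1-\lambda)\|y\|^2)^{1/2}$ on $E_1\times E_2$ is uniformly convex and smooth. For this norm, $\Psi_\lambda=\phi(\cdot,(x_1,y_1))$. Apply Lemma 2.2.

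**Step 2:** *If $\lambda$ is rational, $h\in\overline D$ and $w^\lambda+h\in\Gamma$, then $w^\lambda+h\in\Omega^R$.*

Write $w^\lambda+h=(u,v)$. Choose $n_k\to\infty$ with $\lambda_{n_k}=\lambda$ and $h_{n_k}\to h$. By Step 1, $(u_{n_k},v_{n_k})\to(u,v)$. For fixed $i\ge0$ and large $k$, membership in $\Gamma$ gives

$$\phi(u,T_iu_{n_k})\le\phi(u,u_{n_k})\to0.$$

Thus $T_iu_{n_k}\to u$ by Lemma 2.1, and $T_iu=u$ by closedness. In the same way, $S_iv=v$. Since $\Gamma\subset N\cap\mathbb B_R$, the claim follows.

**Step 3:** *The point $z^*$ minimises both $\Phi_1$ and $\Phi_2$ over $\Gamma$.*

For rational $\lambda$, Step 2 with $h=0$ gives $w^\lambda\in\Omega^R$. Hence $\Psi_\lambda(z^*)\le\Psi_\lambda(w^\lambda)$, and uniqueness gives $w^\lambda=z^*$. So $\Psi_\lambda(z^*)\le\Psi_\lambda(z)$ for every $z\in\Gamma$. Let $\lambda\to1$ and $\lambda\to0$.

**Step 4:** *$\bigcap_nC_n=\pi_1\Gamma$ and $\bigcap_nQ_n=\pi_2\Gamma$.*

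By symmetry it suffices to prove the first equality, in which the inclusion $\supset$ is clear. Let $p\in\bigcap_nC_n$, and choose $(p_n,q_n)\in\Gamma_n$ with $p_n\to p$. If $(q_n)$ has a bounded subsequence, it has a weak cluster point $q$. Then $(p,q)\in\Gamma$, because each $\Gamma_n$ is weakly closed.

In case (a), $(q_n)$ is bounded. In case (b), $N=N_0$, so every $\Gamma_n$ is a product and we may take $q_n=y^*$.

In cases (c) and (d), the open mapping theorem for $\pi_1:N\to\pi_1N$ gives a bounded sequence $(q_n')$ with $(p_n,q_n')\in N$. Then $q_n-q_n'\in\ker B$, which settles (c).

In case (d), suppose that $\|q_n\|\to\infty$. Since $\ker B$ is finite-dimensional, a subsequence of $q_n/\|q_n\|$ converges to a unit vector $b\in\ker B$. Along it, for each $t>0$,

$$z^*+\frac t{\|q_n\|}\big((p_n,q_n)-z^*\big)\longrightarrow z^*+t(0,b).$$

For large $n$ the left side lies in $\Gamma_n$, by convexity, so the limit lies in $\Gamma$. Now $z^*=w^{1/2}$ and $t(0,b)\in N_0=\overline D$. Step 2 gives $z^*+t(0,b)\in\Omega$ for all $t>0$, contradicting the boundedness of $\Omega$. This proves Step 4.

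By Lemma 2.2 and Steps 3 and 4, $x_n\to\Pi_{\pi_1\Gamma}x_1=x^*$ and $y_n\to\Pi_{\pi_2\Gamma}y_1=y^*$. □

The first lower bound uses a segment of solutions along which $\Phi_1$ increases while $\Phi_2$ decreases.

**Theorem 3.3.** *Suppose that $W\ne\{0\}$ and $N$ is not an anchored similarity. For every randomised separated method and every $\varepsilon>0$, there is a problem whose solution set is a segment and on which the success probability is less than $\varepsilon$. The segment lies in a compact set independent of the method and of $\varepsilon$. If $\dim N\ge2$, one can take $f_j=0$, $P_j=0$, $T_i=I$ and $S_i=I$.*

*Proof.* **Step 1:** *Choice of a parallelogram in $N$.*

Take a point $z^0$ and a direction $d=(\xi,\eta)$ from Lemma 2.6. Choose $d'=(\xi',\eta')\in N$ as follows.

- If $\dim W\ge2$, choose it so that $A\xi$ and $A\xi'$ are linearly independent.
- If $\dim W=1$ and $\dim N\ge2$, then $N_0\ne\{0\}$. Interchanging the blocks if necessary, take $d'=(0,b)$ with $0\ne b\in\ker B$.
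- If $\dim N=1$, take $d'=0$.

We use minimisation problems in the first two cases and projection problems in the third. Write

$$z(s,t)=(x(s,t),y(s,t))=z^0+sd+td',\qquad M=x(\mathbb R^2),\qquad g_j(s,t)=\Phi_j(z(s,t)).$$

In all cases $A$ is injective on $M$, so $N\cap(M\times y(\Delta))=z(\Delta)$ for every $\Delta\subset\mathbb R^2$. In the first two cases the map $y$ is injective.

The derivatives $\partial_sg_1$ and $\partial_sg_2$ are continuous and have opposite signs at $(0,0)$. Replacing $d$ by $-d$ if necessary, and shortening $d$ and $d'$, we obtain

$$\partial_sg_1>0>\partial_sg_2\quad\text{on }[0,1]^2.\tag{3.1}$$

**Step 2:** *Definition of $\mathcal F$.*

For irrational $\tau$, let $I_k(\tau)$ be the closed dyadic interval of length $2^{-k}$ containing $\tau$. Let $\mathcal F$ consist of the pairs $(\mathbf G,\theta)$ such that $\mathbf G$ is hidden, $G_1\subset y([0,1]^2)$, and, for some nondegenerate closed interval $\Sigma\subset[0,1]$ and some irrational $\tau\in(0,1)$,

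$$G_k=y(\Sigma\times I_k(\tau))\ \text{ for all large }k,\qquad g_j<\theta_j\ \text{ on }\Sigma\times\{\tau\}\quad(j=1,2).$$

For such a pair, $\Omega(\mathbf G)=z(\Sigma\times\{\tau\})\subset Z(\theta)$. Lemma 2.8 gives a hidden member among the chains $(y([0,1]\times I_k(\tau)))_k$. Taking $\theta=(\infty,\infty)$ shows that $\mathcal F\ne\emptyset$.

**Step 3:** *Conditions (H1) and (H2) hold.*

Let $(\mathbf G,\theta)\in\mathcal F$ with $\Sigma=[\alpha,\beta]$. Choose $\alpha<s'<s''<\beta$ and put

$$\theta'=(g_1(s',\tau),\,\theta_2),\qquad\theta''=(\theta_1,\,g_2(s'',\tau)).$$

Then $\theta',\theta''\le\theta$. By (3.1), a solution $z(s,\tau)$ lies in $Z(\theta')$ only if $s\le s'$, and in $Z(\theta'')$ only if $s\ge s''$. This is (H1).

For (H2), choose a nondegenerate closed interval $\bar\Sigma$ in $[\alpha,s')$ if $\bar\theta=\theta'$, and in $(s'',\beta]$ if $\bar\theta=\theta''$. Then $g_j<\bar\theta_j$ on $\bar\Sigma\times\{\tau\}$. Enlarge the given $m$ so that these inequalities hold on $\bar\Sigma\times I_m(\tau)$ and $G_m=y(\Sigma\times I_m(\tau))$. For irrational $\sigma\in I_m(\tau)$, define a chain by

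$$G_k^\sigma=G_k\quad(k\le m),\qquad G_k^\sigma=y(\bar\Sigma\times I_k(\sigma))\quad(k>m).$$

By Lemma 2.8, one of these chains is hidden, and for it $(\mathbf G^\sigma,\bar\theta)\in\mathcal F$. This is (H2).

Lemma 2.9 now gives the result. All the solution sets lie in $z([0,1]^2)$. □

The second lower bound uses the fact that a large change in $y$, invisible to finitely many queries, can bring $x$ closer to its initial point.

**Theorem 3.4.** *Suppose that $W\ne\{0\}$ and $N$ is not an isomorphism. For every randomised separated method and every $\varepsilon>0$, there is a problem with $f_j=0$, $P_j=0$, $T_i=I$ and $S_i=I$ whose solution set is a nonempty product and on which the success probability is less than $\varepsilon$. If $N$ is not Fredholm, the problem can be chosen to have exactly one solution.*

*Proof.* Take the objects of Lemma 2.7 and use minimisation problems. The set

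$$O=\{x\in M:\langle\xi,Jx-Jx_1\rangle>0\}$$

is open in $M$ and contains $t\xi$ for all large $t$.

**Step 1:** *Definition of $\mathcal F$.*

Let $\mathcal F$ consist of the pairs $(\mathbf G,(\theta_1,\infty))$ such that $\mathbf G$ is hidden and, for some $(p,q)\in N$,

$$p\in O,\qquad\phi(p,x_1)<\theta_1,\qquad G_\infty=q+V,\qquad G_k\supset q+V_k\ \text{ for all large }k.\tag{3.2}$$

Since $V\subset\ker B$ and $A$ is injective on $M$,

$$\Omega(\mathbf G)=\{p\}\times(q+V)\subset Z((\theta_1,\infty)).\tag{3.3}$$

We shall use the following observation twice. Let $q\in E_2$, and let $(a,b)\in N$ with $0\ne a\in M$. For irrational $\tau$, the sets $q+I_k(\tau)b+V_k$ are closed, convex and decreasing, with intersection $q+\tau b+V$. These intersections are disjoint for distinct $\tau$, because $B$ takes the constant value $Bq+\tau Aa$ on them and $Aa\ne0$. Hence Lemma 2.8 applies as $\tau$ ranges over the irrationals of any open interval.

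In particular, some chain $(I_k(\tau)\eta+V_k)_k$ with $\tau\xi\in O$ is hidden. It satisfies (3.2) with $(p,q)=\tau(\xi,\eta)$ and $\theta_1=\infty$. So $\mathcal F\ne\emptyset$.

**Step 2:** *Conditions (H1) and (H2) hold.*

Take a member of $\mathcal F$, with $(p,q)$ as in (3.2). Since $p\in O$, there are $\tau_0>0$ and $\theta_1'$ such that

$$p-\tau_0\xi\in O,\qquad\phi(p-\tau_0\xi,x_1)<\theta_1'<\phi(p,x_1).$$

Put $\theta'=\theta''=(\theta_1',\infty)$. Then (H1) follows from (3.3).

Given $m$, enlarge it so that $G_m\supset q+V_m$. Since $a_l\to-\xi$, there are $l\ge m$ and an open interval $\Lambda\subset(0,\infty)$ around $\tau_0$ such that

$$a_l\ne0,\qquad p+\tau a_l\in O,\qquad\phi(p+\tau a_l,x_1)<\theta_1'\qquad(\tau\in\Lambda).$$

For irrational $\tau\in\Lambda$, put

$$G_k^\tau=G_k\quad(k\le m),\qquad G_k^\tau=q+I_k(\tau)b_l+V_k\quad(k>m).$$

Since $I_k(\tau)\subset[0,\infty)$ and $b_l\in V_m$, the new terms lie in $q+V_m\subset G_m$. So $\mathbf G^\tau$ is a chain. By the observation in Step 1, one such chain is hidden. It satisfies (3.2) with the point $(p+\tau a_l,\,q+\tau b_l)$ and the bound $\theta_1'$. This is (H2).

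Apply Lemma 2.9. The set (3.3) is a product, and it is a singleton when $V=\{0\}$. □

We can now answer the questions of the introduction.

**Theorem 3.5.** *Let $\mathcal C_1,\mathcal C_2,\mathcal C_3,\mathcal C_4(R)$ be the classes of problems under Assumption 2.3 defined in Section 1. If $W=\{0\}$, each is solved by a separated method. If $W\ne\{0\}$, then some separated method solves*

*(i) $\mathcal C_1$ if and only if $N$ is an anchored similarity;*

*(ii) $\mathcal C_2$ if and only if $N$ is an isomorphism;*

*(iii) $\mathcal C_3$ if and only if $N$ is Fredholm;*

*(iv) $\mathcal C_4(R)$, for every coupling and every $R<\infty$.*

*In each positive case, Algorithm 3.2 solves the class, with $R=\infty$ for $\mathcal C_1,\mathcal C_2,\mathcal C_3$. Its limit is $(\Pi_{\pi_1\Omega}x_1,\Pi_{\pi_2\Omega}y_1)$. In each negative case, the success probability of every randomised separated method has infimum zero over the class.*

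*Proof.* The negative assertions are Theorems 3.3 and 3.4.

For the positive ones, we check the hypothesis on $z^*$ in Theorem 3.1. If $\Omega$ is a product, as it always is when $W=\{0\}$, the pair of generalised projections onto its factors minimises both $\Phi_1$ and $\Phi_2$. If $N$ is an anchored similarity, then $\Phi_2-\kappa^2\Phi_1$ is constant on $N$, so the minimiser of $\Phi_1+\Phi_2$ over $\Omega$ minimises both.

Now apply Theorem 3.1, using (b) when $W=\{0\}$, (c) for (i) and (ii), (d) for (iii), and (a) for (iv). □

**Remark 3.6.**

(i) The obstruction comes from the separation alone. With $\lambda_n=1/2$, $h_n=0$ and $R=\infty$, Steps 1 and 2 of Theorem 3.1 show that $w_n$ converges to a solution of every consistent problem. This is the usual shrinking projection argument in $E_1\times E_2$.

(ii) The lower bounds use the form (1.3) only through (2.2). They therefore hold for every method of the same query type whose iterates make $\phi(x_n,x_1)$ and $\phi(y_n,y_1)$ nondecreasing. This includes separate Haugazeau steps for the two variables.

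(iii) Algorithm 3.2 stores joint cuts and minimises over them. It shows that the lower bounds are exact, and we make no claim about its efficiency.

(iv) Our mappings correspond to the asymptotic constants $l_n=k_n=1$ in [14], for which the tolerances in its cuts vanish. The negative results therefore apply to any method intended for the whole class considered there. The positive results are stated only for quasi-$\phi$-nonexpansive mappings.

## 4. Applications

### 4.1. Split feasibility coupling

Let $E_3=E_2$ and $B=I$. Then $N$ is the graph of $A$, $N_0=\ker A\times\{0\}$, $\pi_1N=E_1$ and $\pi_2N=W=A(E_1)$. Theorem 3.5 takes the following form.

**Theorem 4.1.** *Let $B=I$ and $A\ne0$. Some separated method solves*

*(i) $\mathcal C_1$ if and only if, for some $\kappa>0$, $A/\kappa$ is an isometric embedding and $A^*Jy_1=\kappa^2Jx_1$;*

*(ii) $\mathcal C_2$ if and only if $A$ is bounded below;*

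*(iii) $\mathcal C_3$ if and only if $A$ has finite-dimensional kernel and closed range.*

In particular, let $A\ne0$ be compact and $E_1$ infinite-dimensional. By Theorem 3.4, no separated method solves even all the uniquely solvable problems.

### 4.2. Split equality convex minimisation and variational inclusion problems

More regular data do not change the classification.

**Theorem 4.2.** *Let $\dim N\ge2$. Theorem 3.5 remains true for each of the following kinds of problem:*

*(i) $F_1,F_2$ are the sets of minimisers of two continuous convex functions;*

*(ii) $F_1,F_2$ are the zero sets of two maximal monotone operators, accessed through their values and resolvents;*

*(iii) $E_1,E_2$ are Hilbert spaces, and $F_1,F_2$ are the fixed point sets of two firmly nonexpansive mappings, accessed through their values.*

*Proof.* In each case $F_1$ and $F_2$ are fixed point sets of available mappings satisfying (2.1), so Algorithm 3.2 applies.

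Since $\dim N\ge2$, the problems in Theorems 3.3 and 3.4 are of kind (i). They are of kind (ii) with the operators $\partial\varphi_1,\partial\varphi_2$, and of kind (iii) with the proximal mappings of $\varphi_1,\varphi_2$. Every evaluation permitted in (ii) or (iii) is part of an answer in Definition 2.5. Hence the lower bounds carry over. □

### 4.3. Restarted methods

A *restart* resets $C_n=E_1$ and $Q_n=E_2$, keeping the initial points and all information obtained. A run with restarts *succeeds* if it restarts finitely often and its iterates converge strongly to a solution.

**Theorem 4.3.** *For deterministic separated methods with restarts, the following hold.*

*(i) For every coupling, one such method solves $\mathcal C_2$.*

*(ii) In a negative case of Theorem 3.5, no such method solves the class with a uniformly bounded number of restarts.*

*(iii) If $W\ne\{0\}$ and $N$ is not an anchored similarity, no such method solves all problems with nonempty bounded solution set.*

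*Proof.* (i) Run Algorithm 3.2 with $R=1$. Whenever $\Gamma_{n+1}$ is empty, double $R$ and restart. If $\Omega^R=\emptyset$, a restart occurs. Otherwise weak compactness would give $\Gamma\ne\emptyset$, and Step 2 of Theorem 3.1 would give $w^{1/2}\in\Omega^R$. Once $\Omega^R\ne\emptyset$, no further restart occurs. Since $\Omega^R$ is a product, Theorem 3.1(a) gives convergence.

(ii) Suppose that $L$ restarts always suffice. Choose $k$ uniformly from $\{0,\dots,L\}$ and simulate the method, announcing nothing before its $k$th restart. Then copy its sets, repeating the last pair forever if it restarts again. This randomised separated method succeeds with probability at least $1/(L+1)$ on every problem in the class, contrary to Theorem 3.5.

(iii) Suppose that a method does so. Hiddenness and Lemma 2.8 concern only queries, so the family $\mathcal F$ in the proof of Theorem 3.3 is available for this method.

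Let $(\mathbf G,\theta)\in\mathcal F$. By (H1), some iterate after the last restart lies outside $Z(\bar\theta)$, where $\bar\theta\in\{\theta',\theta''\}$. Choose $m$ so large that all preceding queries are $m$-safe, and take $\mathbf G'$ from (H2). The run on $\mathbf G'$ has the same beginning, but its limit lies in $Z(\bar\theta)$. Since $\Phi_1$ and $\Phi_2$ are nondecreasing between restarts, this run must restart again.

By induction we obtain chains $\mathbf G^{(l)}$ and integers $m_l\uparrow\infty$ such that $\mathbf G^{(l+1)}\sim_{m_l}\mathbf G^{(l)}$, and every chain $\mathbf G\sim_{m_l}\mathbf G^{(l)}$ causes at least $l$ restarts. The termwise limit is a decreasing sequence of nonempty compact convex subsets of $y([0,1]^2)$. It is therefore a chain with nonempty bounded solution set, and it causes infinitely many restarts. This is a contradiction. □

## 5. Examples

The first example compares the two algorithms by exact calculation.

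**Example 5.1.** Let $E_1=E_2=E_3=\mathbb R$, $A=B=I$, $f_j=0$, $P_j=0$, $\varphi_j=0$, $T_i=I$ and $S_i=0$. Then $\Omega=\{(0,0)\}$. Start from $x_1=0$, $y_1=1$.

In [14, Algorithm 3.2], take $l_n=k_n=1$, $r_n=\lambda_n=1$, $\rho=1/4$ and $\alpha_{n,i}=2^{-i-1}$ for $i\ge0$. The hypotheses of [14, Theorem 3.1] hold. In its notation,

$$e_1=-1,\qquad s_1=\tfrac14,\qquad u_1=z_1=\tfrac18,\qquad C_2=\{s:|s-\tfrac18|\le|s|\}=[\tfrac1{16},\infty).$$

Every later iterate that is defined has $x_n\ge1/16$, so the sequence cannot converge to the solution.

For Algorithm 3.2 of the present paper, $h_n=0$ and $\Gamma_n=\{(t,t):t\le\gamma_n\}$, where

$$\gamma_1=\infty,\qquad\gamma_{n+1}=\tfrac12\min\{1-\lambda_n,\gamma_n\}.$$

Hence $x_{n+1}=0$ and $0<y_{n+1}=\gamma_{n+1}\le2^{-n}$.

**Example 5.2.** All four levels of Theorem 3.5 occur for $E_1=E_2=E_3=\ell_2$. Let $H$ be the diagonal operator with entries $1/k$. The class $\mathcal C_4(R)$ is solvable in every row below.

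| $A$ | $B$ | Initial points | Coupling | Solvable among $\mathcal C_1,\mathcal C_2,\mathcal C_3$ |
|---|---|---|---|---|
| $\frac25I$ | $\frac12I$ | $y_1=\frac45x_1$ | anchored similarity | all three |
| $\frac25I$ | $\frac12I$ | $y_1\ne\frac45x_1$ | isomorphism | $\mathcal C_2,\mathcal C_3$ |
| $H$ | $H$ | $y_1\neq x_1$ | isomorphism | $\mathcal C_2,\mathcal C_3$ |
| backward shift | $I$ | arbitrary | Fredholm | $\mathcal C_3$ |
| $H$ | $I$ | arbitrary | not Fredholm | none |

The first two rows use the scalar coupling of [14, Example 5.2]. The third shows that the conditions do not require $A$ or $B$ to have closed range.

## 6. Conclusion

For closed quasi-$\phi$-nonexpansive mappings in uniformly convex and smooth Banach spaces, we have determined when two separate shrinking projections with fixed initial points can solve split equality equilibrium and fixed point problems. When the ranges of $A$ and $B$ meet nontrivially, consistency alone requires an anchored similarity. A product solution set weakens the requirement to an isomorphism, boundedness of the product weakens it to the Fredholm property, and a known bound removes it. Neither randomisation with a uniformly positive success probability nor a bounded number of restarts changes these conditions.
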